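# Limits of Estimators for Fair Policy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to select a policy from historical data is to score every policy with an off-policy estimator and return the highest-scoring candidate. We ask whether any estimator makes this procedure *fair*, so that the best candidate is always a most likely output. We first show that three candidates already rule this out. Take any open set of policies in a Bernoulli bandit with at least three actions and a fully supported behavior policy. A measurable estimator that is exactly fair on every menu of at most three policies must order almost every pair by a coin flip. We then consider large finite classes of $k$ policies, with importance weights at most $W$ and returns in $[0,1]$. Under exact fairness on all menus, correctly ordering a pair with a small value gap $\epsilon$, with probability $9/10$, takes $\Theta(kW/\epsilon^2)$ trajectories in the worst case. Giving each policy its own data is therefore optimal up to a constant. Finally, we give polynomial upper and lower bounds, which do not match, on the cost of approximate fairness.

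## 1 INTRODUCTION

We study how far fair off-policy policy selection can be improved by designing better estimators. Doroudi et al. (2017) showed that selecting the policy with the largest *importance sampling* (IS) estimate can return the worse of two policies more often than the better one. They proved that IS is fair when the values are far enough apart, and proposed a new estimator to reduce one source of unfairness. This leaves open whether some estimator is both informative and fair with no condition on the gap. Our primary contribution is a set of lower bounds that apply to all estimators, including randomized, biased and model-based ones.

The only property of an estimator that we use is that its scores do not depend on the *menu*, the set of policies being compared. With bounded weights, this is no obstacle for menus of two. For menus of three, we show that fairness and consistency are incompatible over any open class of policies in a bandit with at least three actions.

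For a class of $k$ policies known in advance, fairness can be obtained by splitting the data into $k$ parts. This gives up a main attraction of off-policy evaluation, which is that one dataset serves many policies. Our main theorem shows that the factor $k$ cannot be avoided in the worst case if the estimator must be exactly fair on every menu. Table 1 summarizes the bounds.

Table 1: Worst-case number of trajectories needed to order an $\epsilon$-separated pair correctly with probability $9/10$, in units of $W/\epsilon^2$. Here $W\ge2$, $\epsilon\le1/24$, and $k$ and $1/\xi$ exceed an absolute constant.

| Fairness required | Trajectories |
|---|---|
| Exact, on menus of two | $O(1)$ |
| Exact, on all menus | $\Theta(k)$ |
| Up to additive slack $\xi\ge0$, on menus of at most three | $\Omega(\min\{k^{1/2},\xi^{-2/3}\})$ and $O(\min\{k,\xi^{-1}\})$ |

The counterexamples of Doroudi et al. (2017) concern particular estimators, and we know of no published lower bound for their notion of fairness that covers all estimators. The closest lower bound is that of Joseph et al. (2016), who show that a fair online learner can need $\Omega(k^3)$ rounds on $k$ arms. We borrow their idea of a chain of possible ties. Their constraint holds conditionally on the history, and they have $k$ unknown means. Ours holds only on average over the data, and our hard instance has thirteen actions for every $k$. Singh et al. (2026) show that scoring can be suboptimal for trading utility against group fairness in ranking, and Zhu et al. (2026) select policies under constraints on subpopulations. Both concern different notions of fairness from ours.

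## 2 BACKGROUND

We observe independent trajectories $\tau_1,\dots,\tau_n$ generated by a known behavior policy $\pi_b$ in an unknown environment. Each has a return $R(\tau)\in[0,1]$, and the value $V^\pi$ is the expected return under $\pi$. The importance weight $w^\pi(\tau)$ is the product along $\tau$ of the ratios of action probabilities under $\pi$ and $\pi_b$.

A policy class $\Pi$ is *$W$-bounded* if its policies only take actions that $\pi_b$ can take and all their weights are at most $W$. In that case
$$X_t^\pi\triangleq w^\pi(\tau_t)R(\tau_t)$$
lies in $[0,W]$, has mean $V^\pi$, and has second moment at most $W$. The IS estimator (Precup et al., 2000) is $\hat V^\pi_{\rm IS}\triangleq\frac1n\sum_tX_t^\pi$.

Our upper bounds hold in this general setting. Our lower bounds use only *Bernoulli bandits*, where a trajectory is one action from a finite set followed by a reward in $\{0,1\}$ with unknown mean.

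## 3 FAIR ESTIMATORS

An *estimator* is any randomized procedure that takes the data and scores every policy in $\Pi$. It may know $\Pi$ and all parameters below, and it may share random bits between policies. Breaking ties by a uniformly random order turns the scores into a ranking. For a finite menu $S\subseteq\Pi$, let $p(\pi\mid S)$ be the probability that $\pi$ is the highest-ranked member of $S$. This probability is over both the data and the estimator's randomness.

We would like an estimator to have two properties.

**Definition 3.1.** An estimator is *$(s,\xi)$-fair* if, in every environment and for every menu $S$ of at most $s$ policies with a unique best member $\pi^*$,
$$p(\pi^*\mid S)\ge p(\pi\mid S)-\xi\quad\text{for all }\pi\in S.$$
We write $s=\infty$ when all finite menus are included.

**Definition 3.2.** An estimator is *$(\epsilon,\gamma)$-accurate* if, in every environment, it ranks $\pi$ above $\pi'$ with probability at least $1/2+\gamma$ whenever $V^\pi\ge V^{\pi'}+\epsilon$.

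With $\xi=0$, Definition 3.1 is the value-based fairness of Doroudi et al. (2017), applied to selection by largest estimate. Their definition also permits abstention. An estimator that abstains without seeing the menu can output a uniformly random ranking instead, which preserves exact fairness. Rules that abstain after seeing the menu are outside our results.

An example shows why a third policy matters. Replace each $X_t^\pi$ by a random bit with mean $X^\pi_t/W$, and score each policy by its bits. This estimator is fair on every pair (Theorem 6.1). Now take two actions with mean rewards $0.9$ and $1$, a uniform behavior policy, $W=2$ and $n=1$. Table 2 shows that the worst of three policies is chosen most often.

Table 2: An estimator that is fair on each pair but not on the triple.

| | Probability of second action | Value | Selection probability |
|---|---|---|---|
| $\pi_1$ | 0 | 0.9 | 0.464 |
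| $\pi_2$ | 1 | 1 | 0.269 |
| $\pi_3$ | 0.99 | 0.999 | 0.266 |

The two similar policies do well on the same datasets, so they divide their wins. This is the similarity effect of choice theory (Debreu, 1960). The next two sections measure what it costs to remove it.

## 4 FAIRNESS ON TRIPLES FORCES GUESSING

Let $q_D(\pi,\pi')$ be the probability that the estimator ranks $\pi$ above $\pi'$ on the dataset $D$. We call the estimator *measurable* if every $q_D$ is a measurable function of the two policies.

**Theorem 4.1.** *Consider Bernoulli bandits with at least three actions and a behavior policy of full support. Let $\Pi$ be a nonempty open subset of the simplex of policies. For every $n$, a measurable $(3,0)$-fair estimator satisfies $q_D(\pi,\pi')=1/2$ for every dataset $D$ and Lebesgue-almost every pair $(\pi,\pi')\in\Pi^2$.*

The proof is in Supplementary Material A. Suppose such an estimator is fair for infinitely many $n$. Then, for almost every pair, it picks each policy exactly half the time at all those sample sizes, so it is not consistent. The theorem also shows that a measurable deterministic estimator is unfair as soon as it separates a positive-measure set of pairs on a single dataset.

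## 5 THE COST OF FAIRNESS FOR FINITE CLASSES

An estimator tailored to a finite class escapes Theorem 4.1. We now bound the amount of data it needs. In this section $c,C>0$ are absolute constants.

### 5.1 ALL MENUS COST A FACTOR OF $k$

**Theorem 5.1.** *Let $W\ge2$, $\gamma\in(0,1/2)$ and $k\ge C/\gamma^2$. There are a behavior policy and a $W$-bounded class of $k$ policies for thirteen-action Bernoulli bandits such that, for every $\epsilon\in(0,1/24]$, every $(\infty,0)$-fair and $(\epsilon,\gamma)$-accurate estimator needs*
$$n\ge c\,\gamma^2\,\frac{kW}{\epsilon^2}.$$

The class consists of groups $G_0,\dots,G_L$ whose values form a staircase of total height $\epsilon$. In one environment $G_0$ ties with $G_1$, $G_2$ with $G_3$, and so on. In a second, $G_1$ ties with $G_2$, $G_3$ with $G_4$, and so on. Telling the two apart takes order $WL^2/\epsilon^2$ samples.

With fewer samples, a fair ranking must interleave every two neighboring groups. The difficulty is that small imbalances between neighbors could add up along the staircase. We show that, measured through harmonic numbers, the imbalances behave like martingales that never jump together. They therefore cancel like independent errors, and the advantage of $G_L$ over $G_0$ is only $O(L/\sqrt k)$. The construction is in Supplementary Material B and the proof is in Supplementary Material C.

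### 5.2 SMALL MENUS AND SLACK STILL COST A POLYNOMIAL FACTOR

The proof of Theorem 5.1 needs both exact fairness and large menus. A polynomial cost remains when we relax both. We set $\xi^{-2/3}=\infty$ when $\xi=0$.

**Theorem 5.2.** *Let $W\ge2$, $\gamma\in(0,1/2)$, $\xi\ge0$ and $\kappa\triangleq\min\{k^{1/2},\xi^{-2/3}\}\ge C/\gamma^2$. There are a behavior policy and a $W$-bounded class of $k$ policies for thirteen-action Bernoulli bandits such that, for every $\epsilon\in(0,1/24]$, every $(3,\xi)$-fair and $(\epsilon,\gamma)$-accurate estimator needs*
$$n\ge c\,\gamma^2\,\frac{\kappa W}{\epsilon^2}.$$

The proof is in Supplementary Material B. Consider an estimator defined on all $W$-bounded policies of this bandit, with $W$, $\epsilon$ and $\gamma$ fixed. The theorem implies that its worst-case slack on triples cannot decay faster than order $n^{-3/2}$.

## 6 ATTAINING FAIRNESS

Classical tools match Theorem 5.1. Algorithm 1 rounds bounded observations to bits, a device used for treatment choice by Schlag (2006), among others. Its analysis on pairs is that of McNemar's (1947) test.

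> **Algorithm 1** Rounded IS
>
> **Require:** $\Pi$, $W$, $\tau_1,\dots,\tau_n$, and a mode, *shared* or *split*
>
> 1. In shared mode, give every policy all $b=n$ trajectories. In split mode, give each policy its own block of $b=\lfloor n/|\Pi|\rfloor$ trajectories.
> 2. For each $\pi$ and each of its trajectories $\tau_t$, independently draw $B_t^\pi\sim\text{Bernoulli}(X_t^\pi/W)$.
> 3. Return the scores $\frac Wb\sum_tB_t^\pi$.

**Theorem 6.1.** *Let $\Pi$ be $W$-bounded. In shared mode, Algorithm 1 is $(2,0)$-fair. In split mode, with $|\Pi|\le n$, it is $(\infty,0)$-fair. In either mode it misorders a pair with gap at least $\epsilon$ with probability at most $\exp(-b\epsilon^2/(4W))$.*

The proof is in Supplementary Material D. Together with Theorem 5.1, it gives the rate $\Theta(kW/\epsilon^2)$ for every fixed success probability in $(1/2,1)$ and all large $k$.

A selection algorithm that sees a menu of three can run split mode on that menu alone. It is then fair and consistent for every $W$-bounded class. The impossibility in Theorem 4.1 thus comes from scoring policies without regard to their competitors.

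## 7 APPROXIMATE FAIRNESS: ADDING NOISE

If some slack is acceptable, the data can be shared by any number of policies. Let $Z_\pi$ be independent standard Gumbel variables, and use the scores
$$\hat V^\pi\triangleq\hat V^\pi_{\rm IS}+\frac\epsilon3Z_\pi.$$

**Theorem 7.1.** *Let $\Pi$ be $W$-bounded, $\epsilon\in(0,1]$ and $\xi\in(0,1/20]$. If $n\ge18W/(\xi\epsilon^2)$, this estimator is $(\infty,\xi)$-fair and $(\epsilon,2/5)$-accurate.*

The proof is in Supplementary Material D. By Theorem 5.2, no estimator for general classes can replace the factor $1/\xi$ by a power of $\log(1/\xi)$.

## 8 CONCLUSION

We have shown that a better estimator cannot, in general, make selection by largest estimate both fair and consistent. For finite classes, exact fairness on all menus has the same worst-case cost as evaluating each policy on separate data. Two gaps remain for menus of three: the exponent of $k$ lies between $1/2$ and $1$, and that of $1/\xi$ lies between $2/3$ and $1$. Our results suggest that practical methods should either use the menu or accept a stated amount of slack.

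## SUPPLEMENTARY MATERIAL

## A MENUS OF THREE

In a Bernoulli bandit there are finitely many datasets of size $n$, so every $p(\pi\mid S)$ is a polynomial in the mean rewards.

Call a menu of three policies *contested* in an environment if each member can be made its unique best by an arbitrarily small change in the mean rewards. By continuity, a $(3,\xi)$-fair estimator has selection probabilities within $\xi$ of one another on a contested menu. Each of them is then at most $(1+2\xi)/3$.

Given a ranking of finitely many policies, let $U_t$ be the set left after deleting the top $t$. For disjoint sets $A,B$ of size $m$, define
$$d(A,B)\triangleq\frac1m\max_t\big||U_t\cap A|-|U_t\cap B|\big|.$$
This satisfies the triangle inequality. Let $\mathrm{win}(A,B)$ be the fraction of pairs in $A\times B$ whose member from $A$ is ranked higher.

**Lemma A.1.** *Every ranking satisfies $|\mathrm{win}(A,B)-1/2|\le d(A,B)$. If the estimator is $(3,\xi)$-fair and every triple in $A\cup B$ is contested, then*
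$$\mathbf E\,[d(A,B)^3]\le4\xi+1/m.$$

*Proof.* Write $d=d(A,B)$. The member of $A$ whose deletion leaves $u$ members of $A$ is above at most $u+md$ members of $B$. Summing over $u=0,\dots,m-1$ gives $\mathrm{win}(A,B)\le1/2+d$. Exchanging $A$ and $B$ gives the first claim.

The second claim uses a form of the identity behind Lehmann's (1951) two-sample test. Read the ranking of $A\cup B$ from bottom to top. Draw a path $(a,b)$ from $(0,0)$ to $(m,m)$, moving right for a member of $A$ and up for a member of $B$. Along this path let $Q=\int(b^2\,da+a^2\,db)$. Integrating the differential of $a^2b+ab^2$ gives $2\int ab\,(da+db)=2m^3-Q$. Hence
$$\int(a-b)^2(da+db)=\tfrac23m^3+Q-(2m^3-Q)=2Q-\tfrac43m^3.\tag{1}$$
As a function of $a+b$, the difference $a-b$ is 1-Lipschitz, vanishes at both ends, and reaches $md$ in absolute value. So the left side of (1) is at least $\frac23(md)^3$.

Next, $Q$ counts the ordered triples $(i,j,j')$ with $j,j'$ in one set, $i$ in the other, and $i$ above both. Those with $j=j'$ contribute exactly $m^2$. There are $2m^2(m-1)$ candidates with $j\ne j'$, and each is counted with probability at most $(1+2\xi)/3$. Therefore
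$$\tfrac23m^3\,\mathbf E[d^3]\le2m^2+\tfrac43m^2(m-1)(1+2\xi)-\tfrac43m^3\le\tfrac23m^2+\tfrac83\xi m^3.\qquad\square$$

*Proof of Theorem 4.1.* Let $P_0$ be the environment in which all mean rewards are $1/2$. Under $P_0$ all policies tie and every dataset has positive probability. Any three non-collinear policies are contested, because each uniquely maximizes some linear functional over the three.

Fix a dataset $D$ and sets $E,F\subseteq\Pi$ of positive measure. Form $A$ and $B$ from $m$ independent uniform draws from $E$ and $F$ respectively. The simplex has dimension at least two, so almost surely the draws are distinct and no three are collinear. For such $A$ and $B$, Lemma A.1 gives
$$\Big|\frac1{m^2}\sum_{\pi\in A,\,\pi'\in B}q_D(\pi,\pi')-\frac12\Big|\le\mathbf E_0[d(A,B)\mid D]\le\frac{m^{-1/3}}{P_0(D)}.$$
Average over the draws and let $m\to\infty$. This shows that $q_D-1/2$ integrates to zero over every measurable rectangle $E\times F$, so it vanishes almost everywhere. There are finitely many $D$, which completes the proof. □

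## B THE STAIRCASE

The bandit has twelve actions $(r,\pm)$, $r=1,\dots,6$, and one idle action. The behavior policy takes each of the twelve with probability $1/(6W)$ and the idle action with probability $1-2/W$.

For $x\in[-1,1]^6$, the policy $\pi_x$ takes $(r,\pm)$ with probability $(1\pm x_r)/12$. Its weights are at most $W$. In the environment $\theta\in[-1,1]^6$, the action $(r,\pm)$ has mean reward $(1\pm\theta_r)/2$ and the idle action has mean reward $1/2$. Thus
$$V^{\pi_x}=\frac12+\frac{\langle x,\theta\rangle}{12}.$$

Let $L\ge2$ be a power of two with $L<k$, and let $m=\lfloor k/(L+1)\rfloor\ge k/(4L)$. For $\ell=0,\dots,L$, the group $G_\ell$ has $m$ policies with parameters
$$x=\big(\ell/L,\ (-1)^\ell,\ z,\ z^2,\ z^3,\ z^4\big),$$
where every policy in every group has a different label $z\in(0,1)$. Add arbitrary further policies $\pi_x$ to make $k$ in total. We restrict all rankings and menus to the union of the groups, which preserves fairness and accuracy.

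By varying the last four coordinates of $\theta$, we can add to the values a small multiple of any polynomial in $z$ of degree at most four, up to a common constant.

Put $\eta=6\epsilon/L\le1/8$, and consider the two environments
$$\theta^\pm=(12\epsilon,\ \pm\eta,\ 0,0,0,0),$$
both in the interior of the cube. We write $\mathbf E_\pm$ for their expectations. Under $\theta^\pm$, every member of $G_\ell$ has value
$$\frac12+\frac\epsilon L\Big(\ell\pm\frac{(-1)^\ell}2\Big).$$
So $G_\ell$ ties with $G_{\ell+1}$ under $\theta^+$ when $\ell$ is even, and under $\theta^-$ when $\ell$ is odd. Since $L$ is even, $G_L$ is better than $G_0$ by exactly $\epsilon$. An $(\epsilon,\gamma)$-accurate estimator therefore satisfies
$$\mathbf E_+[\mathrm{win}(G_L,G_0)]\ge\tfrac12+\gamma.\tag{2}$$

**Lemma B.1.** *If $n\le WL^2/(36\epsilon^2)$, every function $Y$ of the ranking satisfies $\mathbf E_+|Y|\le2(\mathbf E_-Y^2)^{1/2}$.*

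*Proof.* The environments differ only on the actions $(2,\pm)$, which have total behavior probability $1/(3W)$. On each, the $\chi^2$-divergence between the reward distributions is $4\eta^2/(1-\eta^2)\le\frac{256}{63}\eta^2$. The hypothesis says that $n\le W/\eta^2$. The likelihood ratio $\Lambda$ of the data under $\theta^+$ relative to $\theta^-$ thus satisfies
$$\mathbf E_-\Lambda^2\le\Big(1+\frac{256\eta^2}{189W}\Big)^n\le e^{256/189}<4.$$
Given the data, the law of the ranking does not depend on the environment. Hence $\mathbf E_+|Y|=\mathbf E_-[\Lambda|Y|]$, and Cauchy–Schwarz gives the claim. □

*Proof of Theorem 5.2.* Let $L$ be the largest power of two not exceeding $\gamma\sqrt\kappa/4$. For $C\ge64$ we have $2\le L<k$. Suppose that $n\le WL^2/(36\epsilon^2)$.

Any three policies that tie under $\theta^+$ or $\theta^-$ are contested there. Indeed, adding a small positive multiple of $-(z-z_i)^2$ makes the policy labeled $z_i$ the unique best of the three.

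Let $\rho=(4\xi+1/m)^{1/3}$. For even $\ell$, Lemma A.1 gives $\mathbf E_+d(G_\ell,G_{\ell+1})\le\rho$. For odd $\ell$, Lemmas A.1 and B.1 give the bound $2\rho$. By Lemma A.1 and the triangle inequality,
$$\mathbf E_+[\mathrm{win}(G_L,G_0)]\le\tfrac12+\tfrac32L\rho.$$
Our choice of $L$ gives
$$(L\rho)^3\le4\xi L^3+4L^4/k\le4(\gamma/4)^3+4(\gamma/4)^4\le5(\gamma/4)^3.$$
So $\frac32L\rho<\gamma$, contradicting (2). Hence $n>WL^2/(36\epsilon^2)$, and the theorem follows from $L>\gamma\sqrt\kappa/8$. □

## C ALL MENUS

Throughout this section the estimator is $(\infty,0)$-fair on the staircase. We write $i,j$ for policies and $z_i,z_j$ for their labels. Fairness only protects the best policy on a menu, but it forces equal treatment of ties at every level.

**Lemma C.1.** *If $i$ and $j$ have equal value in the environment $\theta$, then $p(i\mid S)=p(j\mid S)$ in that environment for every menu $S$ containing both.*

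*Proof.* The difference $g(\theta)=p(i\mid S)-p(j\mid S)$ is a polynomial in $\theta$. The two policies tie on a hyperplane $\mathcal H$.

Start from $\theta=0$ and add a small positive multiple of $-(z-z_i)^2(z-z_j)^2$ to the values. This gives a point of $\mathcal H$, interior to the cube, at which $i$ and $j$ are strictly better than every other policy. The same holds on a neighborhood of that point within $\mathcal H$.

Each point of this neighborhood is a limit of environments in which $i$ is uniquely best, where $g\ge0$. It is also a limit of environments in which $j$ is uniquely best, where $g\le0$. So $g$ vanishes on a nonempty relatively open subset of $\mathcal H$. Being a polynomial, it vanishes on all of $\mathcal H$. □

We next pass from menus to the sets $U_t$. For $i\in U$, let $f(U,i)$ be the probability that $U$ is exactly the set of policies ranked at or below $i$. For $i\in S$ we have $p(i\mid S)=\sum_{U\supseteq S}f(U,i)$. Möbius inversion gives the formula of Block and Marschak (1960),
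$$f(U,i)=\sum_{S\supseteq U}(-1)^{|S\setminus U|}\,p(i\mid S).$$
By Lemma C.1,
$$f(U,i)=f(U,j)\quad\text{whenever }i,j\in U\text{ have equal value}.\tag{3}$$

Let $a_\ell(t)=|U_t\cap G_\ell|$. For $u\in\{0,\dots,m-1\}$, let $T_u$ be the first $t$ at which $\min_\ell a_\ell(t)=u$. Write $H(a)=\sum_{r=1}^a1/r$, with $H(0)=0$, and for $0\le\ell<L$ set
$$\Delta_\ell(t)=H(a_\ell(t))-H(a_{\ell+1}(t)).$$
This is a difference of Nelson–Aalen cumulative hazard estimates (Aalen, 1978), with position in the ranking playing the role of time.

**Lemma C.2.** *Let $I\subseteq\{0,\dots,L-1\}$ consist of even indices. Under $\theta^+$,*
$$\Big\|\sum_{\ell\in I}\Delta_\ell(T_u)\Big\|_4\le6\sqrt{\frac{|I|}{u+1}}.$$
*The same bound holds under $\theta^-$ if $I$ consists of odd indices.*

*Proof.* Equation (3) gives no information conditional on the order of earlier deletions. We therefore replace $(U_t)$ by a Markov chain, following the flow view of random rankings (Falmagne, 1978; Fiorini, 2004). The chain starts at the full set and, from $U$, deletes $i$ with probability $f(U,i)/\sum_{j\in U}f(U,j)$.

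The denominator is the probability that the original process visits $U$. By induction on $t$, the pair $(U_t,U_{t+1})$ has the same law in both processes, and the chain never reaches a nonempty set with zero denominator. The counts are nonincreasing, so this pair determines whether $T_u=t+1$. Hence $U_{T_u}$ has the same law in both processes. The sum in the lemma is a function of $U_{T_u}$, so it suffices to bound it for the chain.

Let $t<T_u$, so that all counts are at least $u+1$. For $\ell\in I$, equation (3) says that all remaining members of $G_\ell\cup G_{\ell+1}$ have the same deletion probability, say $q$. Deleting a member of $G_\ell$ lowers $H(a_\ell)$ by $1/a_\ell$. The expected change in $\Delta_\ell$, given the past, is thus
$$-qa_\ell\cdot\frac1{a_\ell}+qa_{\ell+1}\cdot\frac1{a_{\ell+1}}=0.$$
So $M_t=\sum_{\ell\in I}\Delta_\ell(\min\{t,T_u\})$ is a martingale with $M_0=0$.

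The pairs $\{\ell,\ell+1\}$ for $\ell\in I$ are disjoint, so each deletion changes at most one harmonic number in this sum. On every path,
$$\sum_t(M_{t+1}-M_t)^2\le2|I|\sum_{a\ge u+1}\frac1{a^2}\le\frac{4|I|}{u+1}.$$
Burkholder's (1988) inequality states that a real martingale with $M_0=0$ satisfies
$$\|M_N\|_4\le3\,\Big\|\Big(\sum_{t<N}(M_{t+1}-M_t)^2\Big)^{1/2}\Big\|_4.$$
Taking $N$ to be the number of policies proves the lemma. □

**Lemma C.3.** *If $n\le WL^2/(36\epsilon^2)$, then $\mathbf E_+[\mathrm{win}(G_L,G_0)]\le\frac12+162\sqrt{L/m}$.*

*Proof.* Fix $u$ and define
$$Y^+=\max_{0\le h\le L}\Big|\sum_{\ell<h,\ \ell\text{ even}}\Delta_\ell(T_u)\Big|.$$
Define $Y^-$ in the same way with odd indices.

We use the standard dyadic maximal argument. For $r=0,\dots,\log_2(L/2)$, divide the $L/2$ even indices into $2^r$ consecutive blocks of equal size. Every initial segment is a disjoint union of blocks, with at most one from each level. The fourth power of the largest absolute block sum at a level is at most the sum of the fourth powers at that level. By Lemma C.2, under $\theta^+$,
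$$\|Y^+\|_4\le\sum_{r\ge0}2^{r/4}\cdot6\sqrt{\frac{2^{-r}L}{2(u+1)}}\le27\sqrt{\frac L{u+1}}.$$
The same bound holds for $Y^-$ under $\theta^-$. Lemma B.1, applied to the original ranking, then gives
$$\mathbf E_+[Y^++Y^-]\le81\sqrt{\frac L{u+1}}.$$

At time $T_u$ some group $G_h$ has exactly $u$ members left, and $u\le a_0(T_u)\le m$. The differences telescope, so
$$\frac{a_0(T_u)-u}m\le H(a_0(T_u))-H(u)=\sum_{\ell<h}\Delta_\ell(T_u)\le Y^++Y^-.$$

Now consider the member of $G_L$ whose deletion leaves $u$ members of $G_L$. It is deleted no earlier than $T_u$, so it is above at most $a_0(T_u)$ members of $G_0$. Summing over $u$,
$$\mathbf E_+[\mathrm{win}(G_L,G_0)]\le\frac1{m^2}\sum_{u=0}^{m-1}\Big(u+81m\sqrt{\frac L{u+1}}\Big)\le\frac12+162\sqrt{\frac Lm}.\qquad\square$$

*Proof of Theorem 5.1.* Let $L$ be the largest power of two not exceeding $\gamma\sqrt k/400$. For $C\ge800^2$ we have $2\le L<k$. Since $m\ge k/(4L)$,
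$$162\sqrt{L/m}\le324L/\sqrt k<\gamma.$$
Lemma C.3 and (2) therefore force $n>WL^2/(36\epsilon^2)$. The theorem follows from $L>\gamma\sqrt k/800$. □

## D UPPER BOUND PROOFS

*Proof of Theorem 6.1.* Suppose $V^\pi>V^{\pi'}$, and pair the bits of the two policies in order. In either mode the $b$ differences are independent and identically distributed on $\{-1,0,1\}$. Their probabilities $p_\pm$ of being $\pm1$ satisfy $p_\pm\le1/W$ and $p_+-p_-=(V^\pi-V^{\pi'})/W$.

Given the number of nonzero differences, the number of positive ones is binomial with success probability above $1/2$. So $\pi$ wins with probability at least $1/2$, which proves fairness on pairs. If the gap is at least $\epsilon$, Chernoff's bound shows that the sum of the differences is nonpositive with probability at most
$$\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^b\le\exp\Big(-\frac{b\,(p_+-p_-)^2}{(\sqrt{p_+}+\sqrt{p_-})^2}\Big)\le\exp\Big(-\frac{b\epsilon^2}{4W}\Big).$$

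In split mode the bit counts are independent $\text{Binomial}(b,V^\pi/W)$ variables. Break ties by adding an independent uniform variable on $(0,1)$ to each. Take a menu $S$ with best member $\pi^*$, and another member $\pi$. Using a monotone coupling, raise the count of $\pi$ to have the law of the count of $\pi^*$, keeping it independent of the others. This can only lower $p(\pi^*\mid S)$ and raise $p(\pi\mid S)$. Afterwards the two are equal by symmetry, so originally $p(\pi^*\mid S)\ge p(\pi\mid S)$. □

*Proof of Theorem 7.1.* Let $\beta=3/\epsilon$, so that $2W\beta^2/n\le\xi$ and $2W\beta/n\le1$. For any two policies, $X_t^{\pi'}-X_t^\pi$ is within $2W$ of its mean and has variance at most $2W$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbf E\,e^{\beta(\hat V_{\rm IS}^{\pi'}-\hat V_{\rm IS}^\pi)}\le e^{\beta(V^{\pi'}-V^\pi)}\Big(1+\frac{2W\beta^2}{n^2}\Big)^n\le e^\xi\,e^{\beta(V^{\pi'}-V^\pi)}.$$

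Given the data, the Gumbel noise selects $\pi\in S$ with probability proportional to $e^{\beta\hat V^\pi_{\rm IS}}$ (McFadden, 1974). Let $\sigma_\pi=e^{\beta V^\pi}/\sum_{\pi'\in S}e^{\beta V^{\pi'}}$. By Jensen's inequality,
$$p(\pi\mid S)=\mathbf E\Big[\Big(\sum_{\pi'\in S}e^{\beta(\hat V_{\rm IS}^{\pi'}-\hat V_{\rm IS}^\pi)}\Big)^{-1}\Big]\ge e^{-\xi}\sigma_\pi.$$
The excesses $p(\pi\mid S)-e^{-\xi}\sigma_\pi$ are nonnegative and sum to $1-e^{-\xi}\le\xi$. For the best policy $\pi^*$, it follows that
$$p(\pi\mid S)\le e^{-\xi}\sigma_{\pi^*}+\xi\le p(\pi^*\mid S)+\xi.$$
On a pair with gap at least $\epsilon$, the better policy wins with probability at least $e^{-1/20}/(1+e^{-3})>9/10$. □
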